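# Stable equilibria and the disparity of adjustment speeds in a cyclic oligopoly model of Kopel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kopel's asymmetric duopoly has at most two stable positive equilibria. We ask how far this number can be raised when $n\ge3$ such firms form a cycle and adjust at different speeds. Let $M(n,\rho)$ be the largest number of linearly stable positive equilibria, over all positive externality parameters and all adjustment coefficients in $(0,1]$ whose ratios are at most $\rho$. For $1\le\rho\le n2^n$, we prove that $M(n,\rho)$ lies between constant multiples of $(n+\rho)/\log(2+\rho/n)$ and $(n+\rho)\log(2+\rho/n)$. For fixed $\varepsilon>0$ and $n2^{\varepsilon n}\le\rho\le n2^n$, its order is exactly $\rho/n$. The largest possible number is $2^{n-1}$, and the least ratio that permits it is $(n-2)2^{n-1}-O(n^3)$.

*Keywords: oligopoly; Kopel's model; heterogeneous expectations; multistability; multiplier*

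## 1 Introduction

When a market has several stable equilibria, its outcome depends on its history. Kopel [12] showed that this can happen in a Cournot duopoly with logistic reaction functions. We consider $n$ firms of this type, each reacting to its predecessor on a cycle:

$$x_i(t+1)=(1-a_i)x_i(t)+a_iu_i\,x_{i-1}(t)\bigl(1-x_{i-1}(t)\bigr),\qquad i\in\mathbb Z/n\mathbb Z. \tag{1}$$

Here $x_i(t)$ is the output of firm $i$, $u_i>0$ is its externality parameter, and $0<a_i\le1$ is its adjustment coefficient. Kopel's map is the case $n=2$. We call $\max_i a_i/\min_i a_i$ the *speed ratio*. An equilibrium is *stable* if all eigenvalues of its Jacobian matrix lie in the open unit disc.

Agiza [1] analyzed stability in the symmetric duopoly, and Bischi and Kopel [6] studied the basins of its equilibria. Agiza et al. [2] examined multistability in a related game of three firms. Li and Chen [13] treated the asymmetric duopoly by symbolic computation. They found up to three positive equilibria and gave conditions for one or two of them to be stable when the speeds are equal. They left unequal speeds open, as did the sequel [14]. For general cyclic feedback systems, the secant condition [3, 17] gives a stability criterion for a single equilibrium, and Guilberteau [10] studied bistability when the reactions are monotone. In one-dimensional dynamics, the theorems of Fatou and Singer [15, 16] bound the number of attracting fixed points. Bergweiler and Liu [5] discuss such a bound for non-repelling fixed points in terms of critical values.

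In the duopoly, unequal speeds cannot raise the maximum of two stable equilibria. For larger $n$ they can, because slow firms stabilize equilibria that are repelling under best response. The bounds of Fatou and Singer do not cover these equilibria. Our goal is to measure how much heterogeneity a given number of them requires.

For $n\ge3$ and $1\le\rho\le n2^n$, we show that the largest number of stable positive equilibria at speed ratio at most $\rho$ is $n+\rho$, up to a factor $O(\log(2+\rho/n))$ in either direction. We obtain the exact order when $\rho=O(n)$ and when $\rho$ is exponential in $n$. We also locate the ratio needed for the maximal number $2^{n-1}$, with an additive error $O(n^3)$. To our knowledge, no such trade-off has been established before.

Section 2 counts equilibria according to the size of their multipliers. Section 3 relates multipliers to the speed ratio and proves the main theorems. Section 4 concludes.

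## 2 Equilibrium Analysis

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. The equilibria of map (1) are the solutions of $x_i=u_ix_{i-1}(1-x_{i-1})$. They correspond to the real fixed points of a composition of $n$ quadratic polynomials. The derivative of this composition at the fixed point,

$$m=\prod_i u_i(1-2x_{i-1}),$$

is the *multiplier* of the equilibrium. We need two classical facts, due to Bieberbach and Koebe [8] and to Fatou [15].

**Lemma 1.**

(a) If $g$ is univalent on the disc of radius $R$ about $z$, then $|g''(z)/g'(z)|\le4/R$, and $|g'(z')|\ge|g'(z)|/7$ whenever $|z'-z|\le R/2$.

(b) Every fixed point with $|m|<1$ of a polynomial of degree at least two attracts a critical value.

The next lemma lets us work with arbitrary quadratic polynomials.

**Lemma 2.** Any cycle of $n$ real quadratic polynomials can be brought to the form $f_i(w)=w^2+\gamma_i$ by affine changes of the $n$ coordinates. If the composition has a real fixed point with $m<1$, the cycle can also be brought to the form $u_ix(1-x)$ with all $u_i>0$, so that every such fixed point becomes a positive equilibrium.

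*Proof.* After translations, the maps are $A_iz^2+B_i$. Putting $z=\alpha_iw$ in coordinate $i$, we need $\alpha_{i+1}=A_i\alpha_i^2$. This fixes the signs of the $\alpha_i$. It also gives a linear system for the $\log|\alpha_i|$ with determinant $\pm(2^n-1)\ne0$, which proves the first claim.

Extend $f_i$ periodically and put $F_i=f_{i+n-1}\circ\cdots\circ f_i$. This polynomial is monic and even. Let $\beta_i$ be its largest real fixed point. Then $F_i(w)\ge w$ for $w\ge\beta_i$, so the multiplier of $\beta_i$ is at least $1$.

Let $p<\beta_i$ be another fixed point. If $p\le-\beta_i$, then $p<0$ and $p=F_i(-p)\ge-p$, which is impossible. Hence $|p|<\beta_i$. Since $f_i$ maps the fixed points of $F_i$ bijectively onto those of $F_{i+1}$, it follows that $f_i(\beta_i)=\beta_{i+1}$. The substitution $w=\beta_i(1-2x)$ now gives the logistic form with $u_{i+1}=2\beta_i^2/\beta_{i+1}$, and it sends $(-\beta_i,\beta_i)$ to $(0,1)$. ∎

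We first construct many equilibria with moderate multipliers. The idea of placing small copies of a quadratic map inside a larger system comes from renormalization [7].

**Proposition 1.** Let $q,k\ge1$ be integers with $(2q-1)k\le n$. For suitable $u_i>0$, map (1) has at least $q2^{k-1}$ positive equilibria with $-2^k-1<m<0$. For another choice of the $u_i$, it has at least $q$ positive equilibria with $|m|<1$.

*Proof.* First we build a composition $H$ of $q$ quadratics that has nondegenerate real critical points $y_1,\dots,y_q$ with distinct critical values. Start from $H_1(x)=x^2$ and $y_1=0$. Given $H_j$, choose $y_{j+1}$ such that $H_j'(y_{j+1})\ne0$ and $H_j(y_{j+1})$ exceeds $H_j(y_1),\dots,H_j(y_j)$. Put $H_{j+1}=(H_j-H_j(y_{j+1}))^2$. The old critical points stay nondegenerate and have distinct positive values. The new one is nondegenerate and has value $0$. Let $H=H_q$, and relabel so that the values $z_j=H(y_j)$ increase with $j$.

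Next, for $\xi\in\mathbb R^q$, define

$$\varphi_1(x)=x-z_1,\qquad \varphi_j=\varphi_{j-1}\,(\varphi_{j-1}-\sigma_j-\xi_j)\quad(2\le j\le q),\qquad \Phi_\xi=\varphi_q+\xi_1,$$

where $\sigma_j$ is the value of $\varphi_{j-1}(z_j)$ at $\xi=0$. At $\xi=0$, induction on $j$ gives

$$\varphi_j(z_1)=\dots=\varphi_j(z_j)=0<\varphi_j(z_{j+1})<\dots<\varphi_j(z_q),$$

and $\varphi_j'(z_l)\neq0$ for all $l$. Also at $\xi=0$, the derivative $\partial\Phi_\xi(z_l)/\partial\xi_j$ vanishes for $l<j$. For $l=j$ it equals $1$ if $j=1$ and $\prod_{r\ge j}(-\sigma_r)\neq0$ otherwise. By the inverse function theorem, the values $\Phi_\xi(z_j)$ can be prescribed freely near $0$.

Put $A_j=\Phi_0'(z_j)H''(y_j)/2\ne0$ and fix $B\in\mathbb R$. For small $\delta>0$, choose $\xi=O(\delta)$ with $\Phi_\xi(z_j)=\delta y_j+\delta^2B/A_j$ for all $j$. Then $G=\delta^{-1}\Phi_\xi\circ H$ is a composition of $2q-1$ quadratics. Taylor's formula gives, locally uniformly in $w\in\mathbb C$,

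$$G\Bigl(y_j+\frac{\delta w}{A_j}\Bigr)=y_j+\frac{\delta}{A_j}\bigl(w^2+B+O(\delta)\bigr).$$

Take $B=-2$. The $k$-th iterate of $w^2-2$ maps $2\cos\theta$ to $2\cos2^k\theta$. It therefore has the fixed points

$$2\cos\frac{2\pi l}{2^k+1},\qquad 1\le l\le2^{k-1}, \tag{2}$$

all with multiplier $-2^k$. These are simple, so for small $\delta$ they persist as real fixed points of the $k$-th iterate of $G$ near each of the $q$ points $y_j$.

Fix such a $\delta$, and append $n-(2q-1)k$ copies of $x+\eta x^2$ with $\eta\neq0$ small. The fixed points persist again, and Lemma 2 gives the first claim. The second follows in the same way from $B=0$ and the fixed point $w=0$. ∎

We turn to upper bounds, using the normal form of Lemma 2. Write $F=F_0$. For a fixed point $p=p_0$ of $F$, let $p_{i+1}=f_i(p_i)$ be its periodic orbit, so that $m=\prod_{i=0}^{n-1}2p_i$. The set $V$ of critical values of $F$ consists of the real numbers $f_{n-1}\circ\dots\circ f_i(0)$ with $0\le i<n$. Hence $|V|\le n$. A *gap* is a bounded component of $\mathbb R\setminus V$.

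For $K\ge1$, let $N(K)$ be the number of real fixed points with $-K\le m<1$. If $m<0$, let $T(p)$ be the largest open interval about $p$ on which $F'<0$. Each such interval contains only one fixed point, so these intervals are disjoint. Call $p$ *regular* if $-K\le m<0$ and $T(p)\cap V=\emptyset$. By disjointness and Lemma 1(b),

$$N(K)\le 2n+\#\{\text{regular fixed points}\}. \tag{3}$$

Let $p$ be regular. The interval $T(p)$ is bounded above, so the left endpoint of $F(T(p))$ belongs to $V$ and lies below $p$. Thus $T(p)$ is also bounded below, and both endpoints of $F(T(p))$ belong to $V$. Consequently $p$ lies in a gap $\Gamma$, and

$$T(p)\subset\Gamma\subset F(T(p)). \tag{4}$$

The next lemma shows that $T(p)$ is long when $p$ lies deep inside an annulus free of critical values. This notion of depth goes back to Beardon and Pommerenke [4].

**Lemma 3.** There is an absolute constant $c_0>0$ with the following property. Let $p$ be regular, let $v$ be a point of $V$ nearest to $p$, and put $\delta=|p-v|$. Suppose that $d\ge0$ and that the annulus $e^{-d}\delta<|z-v|<e^d\delta$ contains no point of $V$. Then $T(p)$ contains the open interval of length $c_0(1+d)\delta/K$ that starts at $p$ and points toward $v$.

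*Proof.* The branch of $F^{-1}$ fixing $p$ is univalent on the disc of radius $\delta$ about $p$, and it maps the real diameter into $T(p)$. By Lemma 1(a), $T(p)$ extends at least $\delta/(14K)$ on both sides of $p$. This settles the case $d\le1$.

Let $d>1$. The component of the preimage of the annulus that contains $p$ is an unbranched covering of some finite degree $\nu$. With $\eta=d/\nu$, there is therefore a univalent map $\psi$ on $e^{-\eta}<|w|<e^\eta$ such that

$$\psi(1)=p,\qquad F(\psi(w))=v+(p-v)w^\nu .$$

For $w>0$, the point $\psi(w)$ is real and lies in $T(p)$. As $w$ increases from $1$, it moves toward $v$, because $F$ is decreasing. Moreover $|\psi'(1)|\ge\nu\delta/K$. It thus suffices to prove

$$\int_1^{e^\eta}|\psi'(w)|\,dw\ge e^{-7}\eta\,|\psi'(1)|. \tag{5}$$

If $\eta\le4$, apply Lemma 1(a) on the disc of radius $1-e^{-\eta}\ge\eta/5$ about $1$. This gives (5) with the better constant $1/70$.

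If $\eta>4$, expand $g(w)=w\psi''(w)/\psi'(w)=\sum_{j\in\mathbb Z}g_jw^j$. Lemma 1(a), on discs of radius $(1-1/e)|w|$, gives $|g|\le7$ for $|\log|w||\le\eta-1$. Hence $|g_j|\le7e^{-|j|(\eta-1)}$.

The Jordan curve $\psi(\{|w|=1\})$ is positively oriented by the argument principle, since its image under the polynomial $F$ winds $\nu>0$ times around $v$. Its tangent therefore turns once in the positive direction. So $\psi'$ has winding number zero on the unit circle, that is, $g_0=0$. For $1\le w\le e^{\eta-2}$, we obtain

$$\Bigl|\log\frac{\psi'(w)}{\psi'(1)}\Bigr|=\Bigl|\sum_{j\ne0}g_j\frac{w^j-1}{j}\Bigr|\le14\sum_{j\ge1}\frac{e^{-j}}j<7 .$$

Since $e^{\eta-2}-1\ge\eta$, inequality (5) follows. ∎

**Proposition 2.** For all $K\ge1$, we have $N(K)\le CnK\log(2K)$.

*Proof.* Let $\Gamma$ be a gap of length $\ell$, and let $v$ be one of its endpoints. Let $Y(\Gamma,v)$ consist of the number $\log\ell$ and of all integers $j\le\log\ell$ such that $e^{j-1}\le|v'-v|<e^j$ for some $v'\in V$. We claim that

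$$\sum_{(\Gamma,v)}|Y(\Gamma,v)|\le12n. \tag{6}$$

Fix an integer $j$, and consider the pairs in which $v$ is the left endpoint of $\Gamma$ and some $v'$ puts $j$ into $Y(\Gamma,v)$. Then $v'<v$, and $[v',v]$ is made up of gaps shorter than $e^j$. These intervals are disjoint for different pairs, since each is followed by a gap of length at least $e^j$. The number of such pairs is thus at most $\sum\ell'e^{1-j}$, summed over the gap lengths $\ell'<e^j$. On summing over $j$, each gap contributes less than $e/(1-1/e)<5$. The same holds for right endpoints. Adding the elements $\log\ell$ proves (6).

Assign to each regular $p$ its gap $\Gamma$ and a nearest endpoint $v$. Put $y=\log|p-v|$ and $D=\operatorname{dist}(y,Y(\Gamma,v))$. For $v'\in V\setminus\{v\}$, the number $\log|v'-v|$ either lies within $1$ of $Y(\Gamma,v)$ or exceeds $\log\ell-1$. As $y<\log\ell$, in both cases its distance from $y$ is at least $D-1$. So Lemma 3 applies with $d=\max(D-1,0)$.

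It follows that $T(p)$ contains an interval of length $\lambda|p-v|$ from $p$ toward $v$, where

$$\lambda=\frac{c_0(1+D)}{2K}.$$

By (4) we have $\lambda\le1$, so $1+D\le2K/c_0$. In the coordinate $\log|x-v|$, the interval $T(p)$ covers $(y-\lambda,y]$.

Now fix $(\Gamma,v)$, the element of $Y(\Gamma,v)$ nearest to $y$, and the integer $r\geq0$ with $2^r\le1+D<2^{r+1}$. The corresponding values of $y$ lie in an interval of length $2^{r+2}$. They are at least $c_02^{r-1}/K$ apart, because the $T(p)$ are disjoint. So there are at most $1+8K/c_0$ of them. Since $r$ takes at most $C\log(2K)$ values, the result follows from (3) and (6). ∎

When $K$ is exponentially large, the factor $n\log(2K)$ can be removed. We need the following lemma. The *itinerary* of a point is the sequence of signs along its orbit.

**Lemma 4.** Let $v\in\mathbb R$, and let $L$ consecutive maps $f_i$ be given. There is a union $\Sigma$ of at most $L$ intervals $[R,9^LR]$, with $R>0$, such that the points $x\ne v$ with $|x-v|\notin\Sigma$ have at most $2(L+1)$ different itineraries of length $L$.

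*Proof.* Let $x_j$ and $v_j$ be the images after $j$ steps, and put $\Delta_j=|x_j-v_j|$. Then $\Delta_{j+1}=\Delta_j|x_j+v_j|$. Call $j$ *resonant* for $x$ if $|v_j|\le\Delta_j\le3|v_j|$. This holds whenever $x_j=0$. If $j$ is not resonant, then

$$\tfrac13\max(\Delta_j,|v_j|)\le|x_j+v_j|\le3\max(\Delta_j,|v_j|).$$

In particular, $\Delta_j>0$ up to and including the first resonance.

Suppose that $x$ and $x'$ have the same first resonance $j<L$ and that $\Delta_0'\ge9^L\Delta_0$. The displayed inequality and induction give $\Delta_r'\ge9^{L-r}\Delta_r$ for $r\le j$. Then $\Delta'_j\ge9\Delta_j$, which contradicts resonance. So for each $j<L$, the values of $\Delta_0$ with first resonance $j$ lie in one interval $[R,9^LR]$.

Let $\Sigma$ be the union of these intervals. The remaining points $x$ form at most $2(L+1)$ intervals, and none of $x_0,\dots,x_{L-1}$ vanishes on any of them. ∎

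**Proposition 3.** For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that $N(K)\le C_\varepsilon\max(K,2^{\varepsilon n})$ for all $n$ and all $K\ge1$.

*Proof.* Let $p$ be regular. The points with the same itinerary of length $n$ as $p$ form the interval $T(p)$, so this itinerary determines $p$. We will count itineraries using the intervals of Hofbauer's construction [11]:

$$I_{-n}=\mathbb R,\qquad I_{i+1}=f_i\bigl(I_i\cap\{w:wp_i>0\}\bigr).$$

Then $p_i\in I_i$ and $I_0=F(T(p))$, so $I_i$ is bounded for $i\ge0$.

If $0\in\overline{I_i}$, the endpoint that does not have the sign of $p_i$ *dies* at step $i$, and the endpoint $f_i(0)$ is *born*. Any other endpoint *survives*: it has the sign of $p_i$ and is carried along by $f_i$. An endpoint of $I_i$ born at step $s$ equals $f_{i-1}\circ\dots\circ f_s(0)$, and its *age* is $i-s$.

For $0\le i<n$, let $r_i$ be the distance from $p_i$ to $\partial I_i$. Each inverse branch $\pm\sqrt{w-\gamma_s}$ along the orbit maps $(\mathbb C\setminus\mathbb R)\cup I_{s+1}$ univalently into $(\mathbb C\setminus\mathbb R)\cup I_s$. Hence the branch of $F_i^{-1}$ fixing $p_i$ is univalent on the disc of radius $r_i$ about $p_i$. By Lemma 1(a), $F_i$ is decreasing within distance $r_i/(14K)$ of $p_i$, so it has no other fixed point there. Thus, for any $v\in\mathbb R$ and $R>0$,

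$$\#\{p\text{ regular}: R\le|p_i-v|=r_i\le9R\}\le2(1+112K)\le226K. \tag{7}$$

Fix an integer $L\ge2$. Divide the steps $0,\dots,n-1$ into $\lfloor n/L\rfloor$ blocks of length $L$ and a remainder. For a block starting at $i$, let $v$ be the endpoint of $I_i$ nearest to $p_i$, with ties broken to the left. Call the block *special* for $p$ if $v$ has age at most $L^2$ and $|p_i-v|$ lies in the set $\Sigma$ that Lemma 4 assigns to $v$ and this block. There are at most $L^2$ possible values of such a $v$. By (7), a given block is therefore special for at most $226L^4K$ points.

Let $N'$ be the number of regular points. If $N'<452L^5K$, we are done by (3). Otherwise, Markov's inequality shows that at least $N'/2$ points have at most $n/L^2$ special blocks each. We encode the itineraries of these points.

First record the birth steps of the two endpoints of $I_0$, in at most $n^2$ ways. At the start of each later block, record for each endpoint either its predecessor at the start of the previous block or the step of that block at which it was born. This takes at most $(L+2)^2$ choices per block, and it determines the endpoints at the start of every block. Then treat each block by the first rule that applies.

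1. If an endpoint survives the whole block, record which one. Its orbit gives the signs. There are $2$ choices.
2. If the nearest endpoint has age at most $L^2$ and the block is not special, record that endpoint and one of the itineraries of Lemma 4. There are at most $4(L+1)$ choices.
3. Otherwise, mark the block and write out its $L$ signs.

Write out the signs in the remainder as well.

In a marked block that is not special, both endpoints die, and one of them has age greater than $L^2$. All later endpoints are born in that block or after it. The starts of two such blocks are therefore more than $L^2$ steps apart. So at most $2n/L^2+1$ blocks are marked, and at most $2n/L+2L$ signs are written out.

Apart from these signs, there are at most $(L+2)^2(4L+7)\le4(L+2)^3$ choices per block. Hence

$$N'/2\le4^Ln^2\bigl(16(L+2)^3\bigr)^{n/L}.$$

Choose $L$ so that $(16(L+2)^3)^{1/L}\le2^{\varepsilon/2}$, and use (3). ∎

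Finally, we consider the extreme case.

**Proposition 4.** At most $2^{n-1}$ real fixed points of $F$ have $m<1$. If exactly $2^{n-1}$ do, then one of them has $m\le-2^n+Cn^2$.

*Proof.* Let $S$ be the set of fixed points with $m<1$. The monic polynomial $Q_i(w)=F_i(w)-w$ has degree $2^n$, and it crosses zero downward at $p_i$ for each $p\in S$. Each such root is followed by a root that does not come from $S$. Thus $|S|\le2^{n-1}$. If equality holds, all roots of $Q_i$ are real and simple, and they come alternately from $S$ and from its complement.

Assume equality. By enlarging $C$, we may take $n$ large. Let $R$ be the maximum of $4$ and all $|p_i|$, over all fixed points $p$ and all $i$.

Fix $i$. Since $F_i$ is even, $Q_i'(0)=-1$. Now $Q_i'(0)$ is, up to sign, the sum of the $2^n$ products of all roots but one. Therefore the product of the moduli of all roots, omitting one nearest to $0$, is at least $2^{-n}$.

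On each of $(-\infty,0)$ and $[0,\infty)$, list the roots by increasing modulus. Pair every root from $S$, except the first such root, with its predecessor. At most six roots remain unpaired, and they include the omitted one. The product of the moduli of the paired roots is thus at least $2^{-n}R^{-5}$. In each pair the root from $S$ has the larger modulus, so these roots contribute at least $2^{-n/2}R^{-5/2}$.

Let $S'$ be the set of points of $S$ that are paired for every $i$. Then $s=|S'|\ge2^{n-1}-2n$, and for every $i$,

$$\prod_{p\in S'}|p_i|\ge2^{-n/2}R^{-5/2-2n}\ge R^{-4n}. \tag{8}$$

If $R=4$, multiplying (8) over $i$ gives

$$\prod_{p\in S'}\frac{|m(p)|}{2^n}\ge4^{-4n^2}. \tag{9}$$

If $R>4$, choose a fixed point $p^*$ and an index $i$ with $|p_i^*|=R$. Every fixed point $p$ satisfies

$$p_i^2=R^2+p_{i+1}-p^*_{i+1}\ge R^2-2R\ge R.$$

For this $i$, the left side of (8) is at least $R^{s/2}$. The left side of (9) is then at least $R^{s/2-4n^2}\ge1$, so (9) holds again.

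By (9), some $p\in S'$ has $|m|\ge2^n4^{-4n^2/s}\ge2^n-Cn^2$. For large $n$ this exceeds $1$, so $m$ is negative. ∎

## 3 Local Stability

At an equilibrium of map (1), the Jacobian matrix has diagonal entries $1-a_i$ and entries $a_iu_i(1-2x_{i-1})$ in the positions $(i,i-1)$. Its characteristic polynomial is

$$CP(\lambda)=\prod_i(\lambda-1+a_i)-m\prod_ia_i .$$

Put $a=\max_ia_i$, $\tau_i=a/a_i$ and $\lambda=1+as$. The equilibrium is stable if and only if all roots of

$$P(s)=\prod_i(1+\tau_is)-m$$

satisfy $|1+as|<1$. The next proposition determines, up to an additive constant, the most negative multiplier that a given speed ratio can stabilize.

**Proposition 5.** Let $n\ge3$ and $\rho\ge1$.

(a) If the speed ratio is at most $\rho$, every stable equilibrium satisfies
$$-6-\frac{2\rho}{n-2}<m<1.$$

(b) Fix the $u_i$, and take $a_1=a_2=a/\rho$ and $a_3=\dots=a_n=a$. If $a>0$ is small enough, every equilibrium with $-\frac{2\rho}{n-2}\le m\le0$ is stable.

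*Proof.* (a) Let $e_j$ be the elementary symmetric polynomials in the $\tau_i$, so that $P=(1-m)+e_1s+e_2s^2+\cdots$. Stability puts all roots of $P$ in the open left half-plane. The Routh–Hurwitz conditions [9] then give $1-m>0$ and $(1-m)e_3<e_1e_2$. It suffices to prove

$$e_1e_2=3e_3+\sum_{i\ne j}\tau_i^2\tau_j\le\Bigl(7+\frac{2\rho}{n-2}\Bigr)e_3. \tag{10}$$

Relabel so that $\rho\ge\tau_1\ge\dots\ge\tau_n\ge1$, and put $\sigma=\tau_3+\dots+\tau_n\ge n-2$.

The terms of the sum with $i,j\ge2$ are at most $\tau_1\tau_i\tau_j$, so they total at most $2e_3$. The terms with $j=1$ and $i\ge3$ are at most $\tau_1\tau_2\tau_i$, so they total at most $e_3$. Since $\tau_2^2\le\rho(\tau_2-1)+\tau_2$, the remaining terms satisfy

$$\tau_1^2(\tau_2+\sigma)+\tau_1\tau_2^2\le\rho\tau_1(2\tau_2-1+\sigma)+\tau_1\tau_2 .$$

Here $\tau_1\tau_2\le e_3$. Moreover $e_3\ge\tau_1\bigl(\tau_2\sigma+\tfrac{n-3}2\sigma\bigr)$, whence

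$$\frac{2e_3}{n-2}\ge\tau_1\Bigl(\frac{\sigma(2\tau_2-1)}{n-2}+\sigma\Bigr)\ge\tau_1(2\tau_2-1+\sigma).$$

Adding these bounds proves (10).

(b) Now $P(s)=(1+\rho s)^2(1+s)^{n-2}-m$. For $m=0$, its roots are negative. Suppose that $m<0$ and that $P$ has a root on the imaginary axis. Then it has a root $\omega\sqrt{-1}$ with $\omega>0$, and comparing arguments gives $2\arctan(\rho\omega)+(n-2)\arctan\omega\ge\pi$. Therefore

$$(n-2)\omega\ge2\arctan\frac1{\rho\omega}>\frac{2\rho\omega}{1+\rho^2\omega^2}.$$

Comparing moduli, we get $|m|\ge1+\rho^2\omega^2>2\rho/(n-2)$.

By continuity, the roots stay in the open left half-plane throughout the stated range of $m$. They do not depend on $a$, and there are finitely many equilibria. So all of these roots satisfy $|1+as|<1$ once $a$ is small. ∎

Let $M(n,\rho)$ be the largest number of stable positive equilibria of map (1), over all $u_i>0$ and all $a_i\in(0,1]$ with speed ratio at most $\rho$.

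**Theorem 1.** There are absolute constants $c,C>0$ such that, for all $n\ge3$ and $1\le\rho\le n2^n$,

$$c\,\frac{n+\rho}{\log(2+\rho/n)}\le M(n,\rho)\le C\,(n+\rho)\log(2+\rho/n).$$

*Proof.* Put $\kappa=2\rho/(n-2)$, so that $2\rho/n\le\kappa\le6\rho/n$. By Proposition 5(a), the number of stable equilibria is at most $N(6+\kappa)$. Proposition 2 gives the upper bound.

For the lower bound, suppose first that $\kappa<3$, so that $\rho<3n/2$. Proposition 1, with $k=1$ and $q=\lceil n/2\rceil$, gives $q$ positive equilibria with $|m|<1$. They are stable when all $a_i=1$, since then $CP(\lambda)=\lambda^n-m$.

Suppose next that $\kappa\ge3$, so that $\rho\ge n/2$. Let $k$ be the largest integer with $k\le n$ and $2^k+1\le\kappa$. Then $1\le k\le\log_2\kappa$. Since $\kappa\le6\cdot2^n$, we also have $2^k\ge\kappa/6$. Let $q$ be the largest integer with $(2q-1)k\le n$, so that $q\ge n/(3k)$. Propositions 1 and 5(b) yield

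$$M(n,\rho)\ge q2^{k-1}\ge\frac{n\kappa}{36\log_2\kappa}\ge c\,\frac{n+\rho}{\log(2+\rho/n)}.\qquad ∎$$

In particular, $M(n,\rho)$ has order $n$ when $\rho=O(n)$, and $M(n,\rho)/n\to\infty$ if and only if $\rho/n\to\infty$. At the other end of the range, the construction of Proposition 1 is also optimal up to a constant factor.

**Theorem 2.** For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $n\ge3$ and $n2^{\varepsilon n}\le\rho\le n2^n$,

$$c\,\frac\rho n\le M(n,\rho)\le C_\varepsilon\,\frac\rho n .$$

*Proof.* The lower bound follows from Theorem 1, since $\log(2+\rho/n)\le Cn$. For the upper bound, Proposition 5(a) allows us to apply Proposition 3 with $K=6+2\rho/(n-2)$. Here $K\le12\rho/n$ and $2^{\varepsilon n}\le\rho/n$. ∎

**Theorem 3.** Let $n\ge3$. Map (1) never has more than $2^{n-1}$ stable equilibria. The threshold $\rho_n=\inf\{\rho\ge1:M(n,\rho)=2^{n-1}\}$ satisfies

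$$(n-2)2^{n-1}-Cn^3\le\rho_n\le(n-2)2^{n-1},$$

where $C$ is an absolute constant.

*Proof.* Stable equilibria have $m<1$, so the first claim follows from Proposition 4. If there are $2^{n-1}$ of them at speed ratio at most $\rho$, then Propositions 4 and 5(a) give

$$6+\frac{2\rho}{n-2}>2^n-Cn^2.$$

This proves the lower bound.

For the upper bound, take all $u_i=4$. The substitution $x=(2-w)/4$ turns $4x(1-x)$ into $w^2-2$. By (2), there are $2^{n-1}$ positive equilibria with $m=-2^n$. With $\rho=(n-2)2^{n-1}$, Proposition 5(b) makes all of them stable at once. ∎

*Remark 1.* The bound of $2^{n-1}$ equilibria with $m<1$ also holds for $n=2$. So the two stable equilibria found in [13] under best response are already the maximum for the duopoly. By Theorem 3, attaining the corresponding maximum with many firms forces one firm to be about $n2^{n-1}$ times slower than another.

*Remark 2.* The upper bounds on $M(n,\rho)$ hold for all admissible parameters and count all real stable equilibria. The examples of Proposition 1 may need some $u_i>4$, and those based on Proposition 5(b) use small adjustment coefficients. In the example of Theorem 3, all $u_i=4$, so the cube $[0,1]^n$ is a trapping set.

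## 4 Concluding Remarks

We have measured how many stable equilibria unequal adjustment speeds can create in a cycle of $n\ge3$ Kopel firms. For speed ratios $\rho\le n2^n$, the largest number is $n+\rho$ up to a logarithmic factor (Theorem 1). It has order $n$ as long as $\rho=O(n)$, and order $\rho/n$ for $n2^{\varepsilon n}\le\rho\le n2^n$ with $\varepsilon$ fixed (Theorem 2). The maximal number $2^{n-1}$ requires a ratio of $(n-2)2^{n-1}-O(n^3)$ (Theorem 3).

We have not determined the exact order when $\rho/n$ is unbounded but subexponential. There the two bounds of Theorem 1 differ by a factor of order $\log^2(2+\rho/n)$. Our arguments also rely on the cyclic coupling and do not cover markets in which a firm reacts to several rivals.
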